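# Learning Some Congruential Multiple Context-Free Languages of Unbounded Rank in Expected Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshinaka and Clark showed that congruential multiple context-free grammars can be learned in polynomial time from membership and equivalence queries when both the dimension and the rank are fixed. We replace the bound on the rank by a much weaker one. Call a nonterminal *mobile* if it derives two tuples with the same letter counts but different component lengths. Fix the dimension, and fix a bound on the number of mobile nonterminals on the right hand side of a rule. A randomized learner then identifies the language exactly, in expected time polynomial in the size of the grammar and the length of the longest counter-example, however many other nonterminals the rules contain. This covers all congruential synchronous context-free grammars, whose languages lie within no fixed dimension and rank. The hypotheses are not grammars, but rewriting systems with a polynomial time membership test.

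## 1 Introduction

A multiple context-free grammar (MCFG) has two structural parameters [1]. Its *dimension* $p$ bounds the number of strings that a nonterminal derives together. Its *rank* $r$ bounds the number of nonterminals that a rule combines. For context-free grammars the rank is immaterial, since rules can be made binary. From dimension 2 onwards it induces an infinite hierarchy of languages [2], and the same is true for synchronous context-free grammars, also known as syntax-directed translation schemes [3].

An MCFG is *congruential* if any two tuples derived from one nonterminal can replace each other in every sentence. Extending the context-free result of Clark [4], Yoshinaka and Clark [5] proved that these grammars can be learned from Angluin's minimally adequate teacher [6]. They singled out synchronous grammars as an application. Their learner lists all ways of cutting an observed tuple into at most $r$ smaller ones, so the exponent of its running time grows with $pr$. Later distributional learners for MCFGs and their extensions also fix the rank [7, 8]. Kuriyama [9] identifies a class of substitutable languages in the limit without a rank bound, but needs one to build hypotheses in polynomial time.

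There are two reasons to expect this cost. A tuple has exponentially many decompositions of unbounded rank. Moreover, deciding whether a given synchronous grammar generates a given pair of strings is NP-complete [10], so a learner may be unable to test its own conjecture.

This paper avoids both difficulties by never decomposing a tuple. For a permutation $\pi$ of $\{1,\dots,n\}$, consider

$$L_\pi=\{\,a_1^{k_1}\cdots a_n^{k_n}\,\#\,b_{\pi(1)}^{k_{\pi(1)}}\cdots b_{\pi(n)}^{k_{\pi(n)}}\mid k_1,\dots,k_n\ge 1\,\}.$$

The natural grammar for $L_\pi$ has a rule of rank $n$. Yet one can recognize $L_\pi$ by replacing pairs $\langle a_ia_i,b_ib_i\rangle$ with $\langle a_i,b_i\rangle$ for as long as possible, and comparing the result with one stored sentence. If every constituent is rewritten to a canonical form, then a rule of any rank leaves only a few tuples to be memorized.

The difficulty lies in choosing canonical forms. Length does not suffice: if each of $n$ children has two shortest yields, their parent can have $2^n$ forms. Breaking ties alphabetically does not suffice either, since the rules $ba^k\to ab^k$ already run a binary counter for exponentially many steps. We break ties by small random integer weights. A teacher who sees the weights may create new ties, so we let the weights perform a random walk. We show that the teacher can then keep the learner busy only by repeatedly revealing yields lighter than all the known ones. It would have to do so a linear number of times, while the walk leaves room for only a square root number.

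The weights cannot choose between yields such as $\langle ab,c\rangle$ and $\langle a,bc\rangle$, which have the same letters and different component lengths. We call a nonterminal with two such yields *mobile*.

Our main result is a randomized learner for congruential MCFGs of dimension at most $p$ with at most $t$ occurrences of mobile nonterminals on each right hand side. For fixed $p$ and $t$ its expected time is $(\|G\|+\ell)^{O(p(t+1))}$, where $\|G\|$ is the size of the target grammar and $\ell$ bounds the lengths of the counter-examples. The class of [5] is contained in the case $t=r$. Congruential synchronous grammars of all ranks are contained in the single case $p=2$, $t=0$. The learner outputs a recognizer rather than a grammar.

Section 2 fixes notation and defines the learning target. Section 3 gives the learner and its analysis. Section 4 discusses related work and what remains open.

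## 2 Preliminaries

### 2.1 Basic Definitions and Notations

We mostly use the notation of [5], except that components of tuples may be empty. Let $\Sigma$ be a finite alphabet. A *multiword* of *dimension* $m\ge1$ is a tuple $\boldsymbol u=\langle u_1,\dots,u_m\rangle$ of strings over $\Sigma$. Its *shape* is $\mathrm{sh}(\boldsymbol u)=(|u_1|,\dots,|u_m|)$, and its *length* $\mathrm{len}(\boldsymbol u)$ is the sum of these numbers. Its *Parikh vector* $\psi(\boldsymbol u)\in\mathbb N^\Sigma$ counts the occurrences of each letter in $u_1\cdots u_m$.

An *$m$-context* is a string $\mathsf x=x_0\square x_1\cdots\square x_m$, where $x_i\in\Sigma^*$ and $\square\notin\Sigma$. We put

$$\mathsf x\odot\boldsymbol u=x_0u_1x_1\cdots u_mx_m,\qquad L/\boldsymbol u=\{\,\mathsf x\mid \mathsf x\odot\boldsymbol u\in L\,\}.$$

For $D\subseteq\Sigma^*$, the set $\mathcal S^{\le p}(D)$ consists of the multiwords $\boldsymbol u$ of dimension at most $p$ with $D/\boldsymbol u\ne\varnothing$. A string of length $n$ can be written as $\mathsf x\odot\boldsymbol u$, with $\boldsymbol u$ of dimension at most $p$, in at most $p(n+1)^{2p}$ ways.

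### 2.2 Multiple Context-Free Grammars

An MCFG $G$ over $\Sigma$ has a finite nonempty set $V$ of nonterminals, each with a dimension, a set of initial nonterminals of dimension 1, and a finite set $P$ of rules

$$A\to f(B_1,\dots,B_n).$$

The number $n\ge 0$ is the *rank* of the rule. The function $f$ is given by a tuple of $\dim(A)$ strings over $\Sigma$ and the variables $z_{ij}$, where $1\le i\le n$ and $1\le j\le\dim(B_i)$. It substitutes the $j$th component of its $i$th argument for $z_{ij}$. As in [5], functions are *linear regular* and *non-permuting*: each variable occurs exactly once, and $z_{ij}$ precedes $z_{i(j+1)}$.

The sets $\mathcal L(G,A)$ of *yields* are the least sets such that, for each rule as above, $\boldsymbol u_i\in\mathcal L(G,B_i)$ for all $i$ implies $f(\boldsymbol u_1,\dots,\boldsymbol u_n)\in\mathcal L(G,A)$. The language $\mathcal L(G)$ consists of the strings $w$ such that $\langle w\rangle$ is a yield of an initial nonterminal. Every node of a derivation tree of $w$ has a nonterminal and a yield $\boldsymbol u$. By the conditions on functions, the node also determines a context $\mathsf x$ with $w=\mathsf x\odot\boldsymbol u$.

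The size $\|G\|$ is $|\Sigma|+|V|+|P|$ plus the total length of the rules. We write $\mathbb L(p,r)$ for the class of languages of MCFGs with dimensions at most $p$ and ranks at most $r$.

### 2.3 Congruential Grammars and Mobile Nonterminals

**Definition 1 (Yoshinaka and Clark [5]).** An MCFG $G$ is *congruential* if $\mathcal L(G)/\boldsymbol u=\mathcal L(G)/\boldsymbol v$ whenever $\boldsymbol u$ and $\boldsymbol v$ are yields of the same nonterminal.

**Definition 2.** A nonterminal is *rigid* if any two of its yields with the same Parikh vector have the same shape. Otherwise it is *mobile*. The class $\mathbb M(p,t)$ consists of the congruential MCFGs of dimension at most $p$ in which each right hand side has at most $t$ occurrences of mobile nonterminals.

Our learning target is $\mathbb M(p,t)$. It contains every congruential grammar of dimension at most $p$ and rank at most $t$, but it places no bound on the rank.

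A nonterminal $A$ of dimension $m$ is *separated* if $\mathcal L(G,A)\subseteq\Sigma_1^*\times\dots\times\Sigma_m^*$ for some pairwise disjoint alphabets $\Sigma_i$, which may depend on $A$. Such a nonterminal is rigid. A grammar is separated if all its nonterminals are.

A *synchronous context-free grammar* generates pairs of a source string and a target string. We rename letters so that the two alphabets are disjoint, and write a pair as $x\#y$. The grammar then becomes an MCFG. Its original nonterminals have dimension 2, with the source in the first component and the target in the second. One new initial nonterminal joins the two components around $\#$. This MCFG is separated. We call the synchronous grammar congruential if the MCFG is, in which case it belongs to $\mathbb M(2,0)$.

*Example 1.* The language $L_\pi$ has a synchronous grammar in which $A_i$ derives $\langle a_i^k,b_i^k\rangle$ for $k\ge1$, and one rule combines $A_1,\dots,A_n$. A string is in $L_\pi$ exactly when it lies in $a_1^+\cdots a_n^+\#b_{\pi(1)}^+\cdots b_{\pi(n)}^+$ and has equally many $a_i$ and $b_i$ for each $i$. Exchanging two yields of a nonterminal preserves both conditions. Hence the grammar is congruential.

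These languages show that no choice of parameters makes the result of [5] cover $\mathbb M(2,0)$. The argument is in the spirit of [2, 11].

**Proposition 1.** *For all $p,r\ge1$ there is a permutation $\pi$ with $L_\pi\notin\mathbb L(p,r)$.*

*Proof.* Suppose that a grammar of dimension at most $p$ and rank at most $r$ generates $L_\pi$. All yields of a useful nonterminal fit a common context. Hence for each $i$ they have the same difference between the numbers of $a_i$ and $b_i$. Let $C$ bound the absolute values of these differences, and also the number of terminals in a rule.

Take the sentence $w$ with all exponents equal to some $k>4C$. In a derivation tree of $w$, descend to a child with longest yield until the yield $\boldsymbol u$ has length at most $|w|/2$. Then $\mathrm{len}(\boldsymbol u)\ge(|w|/2-C)/r\ge |w|/(4r)$.

Let $J$ be the set of $i$ such that both blocks $a_i^k$ and $b_i^k$ lie wholly inside $\boldsymbol u$. At most $2p$ blocks lie partly inside and partly outside. Since $k>C$, no index has one block wholly inside and the other wholly outside. It follows that

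$$n/(4r)-2p-1\le |J|\le n/2,$$

and that $J$ and $\pi^{-1}(J)$ are each a union of at most $3p$ intervals.

There are at most $(n+1)^{12p}$ pairs of such unions. A random permutation maps one given set onto another of the same size $m\le n/2$ with probability $1/\binom nm\le 2^{-m}$. So for large $n$, some $\pi$ admits no such $J$. $\square$

## 3 Learning with Unbounded Rank from a Minimally Adequate Teacher

### 3.1 Minimally Adequate Teacher

Fix $p\ge1$ and $t\ge0$. Let $G_*\in\mathbb M(p,t)$ be the target, with nonterminals $V$, rules $P$ and language $L_*$. The learner knows only $\Sigma$, $p$ and $t$.

A *membership query* (MQ) asks whether a string is in $L_*$. An *equivalence query* (EQ) presents a hypothesis. The teacher either confirms that its language is $L_*$, or returns a *counter-example* on which the two languages differ.

As in [5], hypotheses need not belong to the target class. There they are MCFGs. Here they are rewriting systems whose membership problem can be decided in time polynomial in the sizes of the system and the input.

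Our learner is randomized. The teacher may be adaptive and may know all of the learner's past random choices. We require the learner to halt with a correct hypothesis. We also require that, for every teacher and every $\ell$, the expected time spent before halting or first receiving a counter-example longer than $\ell$ be polynomial in $\|G_*\|$ and $\ell$.

### 3.2 Hypotheses

The learner keeps a finite set $D\subseteq L_*$ and a finite set $X$ of contexts containing $\square$. Put

$$K=\mathcal S^{\le p}(D),\qquad I=\{\,w\in L_*\mid\langle w\rangle\in K\,\}.$$

For $\boldsymbol u,\boldsymbol v\in K$ of equal dimension, write $\boldsymbol u\sim\boldsymbol v$ if $L_*/\boldsymbol u\cap X=L_*/\boldsymbol v\cap X$. This is equality of rows in the observation tables of [5], and both $\sim$ and $I$ are found with at most $|K||X|$ MQs. Since $G_*$ is congruential, two yields of one nonterminal that lie in $K$ are related by $\sim$ whatever $X$ is.

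The learner also keeps a *period* $s\ge2$, *letter weights* $\alpha\in\mathbb Z^\Sigma$, and *position weights* $\beta\in\mathbb Z^{\mathbb Z_s\times\Sigma}$.

Number the positions of a string from 0. For a multiword $\boldsymbol u$ of dimension $m$ and $o\in\mathbb Z_s^m$, define $\varphi_o(\boldsymbol u)\in\mathbb N^{\mathbb Z_s\times\Sigma}$ by

$$\varphi_o(\boldsymbol u)(e,a)=\bigl|\{\,(j,k)\mid u_j\text{ has the letter }a\text{ at position }k,\ o_j+k\equiv e \pmod s\,\}\bigr|.$$

For a string $w$ let $\varphi(w)=\varphi_{(0)}(\langle w\rangle)$ and $\psi(w)=\psi(\langle w\rangle)$. The *weight* of $w$ is the triple

$$W(w)=\bigl(|w|,\ \alpha\cdot\psi(w),\ \beta\cdot\varphi(w)\bigr).$$

Weights are compared lexicographically.

The hypothesis $\mathcal H=\mathcal H(D,X,s,\alpha,\beta)$ allows the rewriting step

$$\mathsf x\odot\boldsymbol u\ \Rightarrow\ \mathsf x\odot\boldsymbol v\qquad\text{if }\ \boldsymbol u,\boldsymbol v\in K,\quad \boldsymbol u\sim\boldsymbol v,\quad W(\mathsf x\odot\boldsymbol v)<W(\mathsf x\odot\boldsymbol u).$$

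The *reduction* of a string repeatedly takes the first available step in a fixed enumeration, until the string is *irreducible*. The language $\mathcal L(\mathcal H)$ consists of the strings whose reduction ends in $I$. We describe $\mathcal H$ by listing $K$, $\sim$, $I$, $s$, $\alpha$ and $\beta$, with numbers in unary.

**Lemma 1.** *The reduction of $w$ can be computed without queries, in time polynomial in $|w|$ and the size of $\mathcal H$. The exponent is $O(p)$.*

*Proof.* Let $n=|w|$, and let $b$ bound the absolute values of the entries of $\alpha$ and $\beta$. On strings of length at most $n$, the weight takes at most $(n+1)(2nb+1)^2$ values. This bounds the number of steps. Each step is found among at most $p(n+1)^{2p}|K|$ candidates. $\square$

The *offsets* of $\boldsymbol u$ in $\mathsf x\odot\boldsymbol u$ are the numbers of letters preceding its components, taken modulo $s$.

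**Lemma 2.** *Let $\boldsymbol u$ and $\boldsymbol v$ have the same shape, and let $o$ be the offsets of $\boldsymbol u$ in $\mathsf x\odot\boldsymbol u$. Then*

$$\varphi(\mathsf x\odot\boldsymbol u)-\varphi(\mathsf x\odot\boldsymbol v)=\varphi_o(\boldsymbol u)-\varphi_o(\boldsymbol v).$$

*Moreover, $\varphi_o(\boldsymbol u)=\varphi_o(\boldsymbol v)$ implies $\boldsymbol u=\boldsymbol v$ in each of the following cases:*

- *(a) $|\mathsf x\odot\boldsymbol u|\le s$;*
- *(b) $\mathrm{len}(\boldsymbol u)\le s$, and $\boldsymbol u,\boldsymbol v$ are yields of one separated nonterminal.*

*Proof.* The letters of $\mathsf x$ occupy the same positions in the two strings, which gives the equation. In case (a), the positions occupied by $\boldsymbol u$ have distinct residues, so $\varphi_o$ records the letter at each of them. In case (b), a letter determines the component in which it lies, and its residue then determines its position in that component. $\square$

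### 3.3 Counter-examples

Given a counter-example $w$, the learner computes its reduction $w=w_0\Rightarrow\dots\Rightarrow w_k=z$ and asks an MQ on every $w_i$. There are two cases.

CASE 1. Some step $\mathsf x\odot\boldsymbol u\Rightarrow\mathsf x\odot\boldsymbol v$ changes membership in $L_*$. The learner adds $\mathsf x$ to $X$, after which $\boldsymbol u\not\sim\boldsymbol v$. We call this a *refinement*.

CASE 2. No step changes membership. If $w\notin L_*$, then $z\notin L_*$ and hence $z\notin I$, so $w$ would not be a counter-example. Therefore $w\in L_*-\mathcal L(\mathcal H)$, and

$$z\in L_*,\qquad z\text{ is irreducible},\qquad \langle z\rangle\notin K. \tag{1}$$

The learner adds $z$ to $D$. We call this an *extension*. Note that $|z|\le|w|$.

**Lemma 3.** *At any moment, the number of refinements made so far is at most $|K|$.*

*Proof.* Partition the present $K$ using each earlier value of $X$ in turn. Every refinement makes this partition strictly finer. $\square$

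It remains to choose the weights so that there are few extensions.

### 3.4 Random Weights

A *random step* is a vector whose entries are independent and uniform in $\{-M,\dots,M\}$. For a weight vector $c$ and a finite set $F$ of vectors, a *$c$-minimizer* of $F$ is an element $v\in F$ with $c\cdot v$ least.

Our first tool is the isolation lemma of Mulmuley, Vazirani and Vazirani [12], in a form for integer vectors like that of Klivans and Spielman [13].

**Lemma 4.** *Let $F\subseteq\{0,\dots,s\}^d$ and $c\in\mathbb Z^d$, and let $\xi$ be a random step. The probability that $F$ has more than one $(c+\xi)$-minimizer is at most $ds/(2M+1)$.*

*Proof.* Fix all entries of $\xi$ except the $i$th. As a function of that entry, $\min_{v\in F}(c+\xi)\cdot v$ is concave and piecewise linear, with slopes in $\{0,\dots,s\}$. So it has at most $s$ breakpoints. Two minimizers can differ in coordinate $i$ only at a breakpoint. Summing over $i$ gives the bound. $\square$

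The second tool concerns a set that grows, under the control of an adversary, while the weights move.

**Lemma 5.** *Let $F_0\subseteq\dots\subseteq F_T$ be random, possibly empty, sets of vectors in $\mathbb Z^d$ of Euclidean norm at most $s$. Let $\xi_1,\dots,\xi_T$ be random steps, where $\xi_j$ is independent of $(\xi_1,\dots,\xi_{j-1},F_0,\dots,F_{j-1})$. Put $c_j=\xi_1+\dots+\xi_j$. Say that $j\ge1$ is a* record *if some $v\in F_j$ satisfies $c_j\cdot v<c_j\cdot v'$ for all $v'\in F_{j-1}$. Then the expected number of records is at most $1+2sM\sqrt{dT}$.*

*Proof.* Let $v_j$ be the lexicographically first $c_j$-minimizer of $F_j$, or $0$ if $F_j$ is empty. Put $\mu_j=c_j\cdot v_j$. Let $k$ be the least index with $F_k\neq\varnothing$, or $T$ if there is none. At most one record occurs up to $k$.

For $j>k$ we have $v_{j-1}\in F_{j-1}\subseteq F_j$, so

$$\mu_j\le c_j\cdot v_{j-1}=\mu_{j-1}+\xi_j\cdot v_{j-1}.$$

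If $j$ is a record, the inequality is strict, and the two sides are integers. We sum over $j>k$ and use $v_{j-1}=0$ for $j\le k$. The number of records is then at most

$$1+\mu_k-\mu_T+\sum_{j=1}^T\xi_j\cdot v_{j-1}.$$

The last sum has mean zero, because $\xi_j$ has mean zero and is independent of $v_{j-1}$. Also $\mu_k-\mu_T\le s(\|c_k\|_2+\|c_T\|_2)$.

Now $c_k=\sum_{j=1}^T\varepsilon_j\xi_j$, where $\varepsilon_j$ is the indicator of $F_{j-1}=\varnothing$. By the independence assumption, the inner product of two distinct terms has mean zero. Hence $\mathbb E\|c_k\|_2^2\le TdM^2$. The same bound holds for $c_T$. So both norms have mean at most $M\sqrt{dT}$. $\square$

The learner works in *stages* $s=2,3,\dots$. Stage $s$ uses the period $s$ and the numbers

$$Q=s^{p(t+2)+1},\qquad M=8s^3Q,\qquad T=(24s^2MQ)^2. \tag{2}$$

It is organized as follows.

- The stage sets $\alpha=0$ and runs $T$ *rounds*.
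- A round adds a random step to $\alpha$, sets $\beta=0$, and runs $T$ *epochs*.
- An epoch adds a random step to $\beta$, and then processes counter-examples until it has made $Q$ extensions.

The sets $D$ and $X$ are never reset.

### 3.5 Undergeneralization

The notions in this subsection refer to $G_*$ and are used only in the analysis. Let $\tau_A$ be the least length of a multiword in $K\cap\mathcal L(G_*,A)$, or $\infty$ if there is none. This number never increases. We say that $A$ is *known* if $\tau_A<\infty$.

Call stage $s$ *steady* if

- it is completed,
- no $\tau_A$ changes during it, and
- either $G_*$ is separated, or all counter-examples in the stage have length at most $s$.

We shall show that a late stage is steady with probability at most $1/2$. Fix a stage $s$ such that, at its start,

$$s\ge\|G_*\|\qquad\text{and}\qquad \tau_A<s\ \text{ for every known }A. \tag{3}$$

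For the rest of this subsection, "known" and $\tau_A$ refer to the start of this stage. A rule is known if all its nonterminals are. We define *pools*, to which Lemma 5 will be applied, and *test sets*, to which Lemma 4 will be applied.

**Rounds.** For each known $A$ we have the pool

$$\Psi_A(K)=\{\,\psi(\boldsymbol u)\mid \boldsymbol u\in K\cap\mathcal L(G_*,A),\ \mathrm{len}(\boldsymbol u)=\tau_A\,\}.$$

Consider a round, and let $K^0$ be the value of $K$ at its start. For a known rule $\rho:A\to f(B_1,\dots,B_n)$, let $\psi_f$ be the Parikh vector of the terminals of $f$. Let $\Psi_\rho$ consist of the vectors

$$\psi_f+b_1+\dots+b_n\qquad\text{with } b_i\in\Psi_{B_i}(K^0)$$

whose entries sum to $\tau_A$. The test sets of the round are the sets $\Psi_A(K^0)$, and the sets $\Psi_A(K^0)\cup\Psi_\rho$ where $A$ is the left hand side of $\rho$.

Let $\alpha$ be the letter weights of the round. The round is *calm* if each of its test sets has at most one $\alpha$-minimizer, and it is a record for none of its pools. The second condition means that no pool acquires, during the round, a vector strictly lighter than all those it had at the start.

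Let $\psi_A$ be the lexicographically first $\alpha$-minimizer of $\Psi_A(K^0)$, and put

$$Y_A(K)=\{\,\boldsymbol u\in K\cap\mathcal L(G_*,A)\mid\psi(\boldsymbol u)=\psi_A\,\}.$$

The set $Y_A(K^0)$ is nonempty. If $A$ is rigid, all yields of $A$ with Parikh vector $\psi_A$ have one shape, which we call $h_A$.

**Epochs.** Within this round we have a pool

$$\Phi_{A,o,h}(K)=\{\,\varphi_o(\boldsymbol u)\mid\boldsymbol u\in Y_A(K),\ \mathrm{sh}(\boldsymbol u)=h\,\}$$

for each known $A$, each $o\in\mathbb Z_s^{\dim(A)}$, and each shape $h$ of dimension $\dim(A)$ with sum $\tau_A$. By (3) there are at most $s^{2p+1}\le Q$ such pools.

A *signature* is a tuple $\sigma=(\rho,o,h_1,\dots,h_n)$ in which

- $\rho:A\to f(B_1,\dots,B_n)$ is a known rule and $o\in\mathbb Z_s^{\dim(A)}$,
- $h_i$ is a shape of dimension $\dim(B_i)$ with sum $\tau_{B_i}$, and
- $h_i=h_{B_i}$ whenever $B_i$ is rigid.

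At most $t$ of the shapes can vary. Therefore the number of signatures is at most

$$|P|\cdot s^p\cdot s^{pt}\le s^{p(t+1)+1}<Q. \tag{4}$$

This bound does not involve the rank $n$.

Suppose that $\mathrm{sh}(\boldsymbol u_i)=h_i$ for all $i$, and that $f(\boldsymbol u_1,\dots,\boldsymbol u_n)$ has offsets $o$. Then $\sigma$ determines the shape $h$ of this multiword and the offsets $o_i$ of each $\boldsymbol u_i$. It also determines the contribution $\varphi_\sigma$ of the terminals of $f$, so that

$$\varphi_o(f(\boldsymbol u_1,\dots,\boldsymbol u_n))=\varphi_\sigma+\varphi_{o_1}(\boldsymbol u_1)+\dots+\varphi_{o_n}(\boldsymbol u_n). \tag{5}$$

Consider an epoch of the round, and let $K^1$ be the value of $K$ at its start. Let $\Phi_\sigma$ consist of the vectors

$$\varphi_\sigma+b_1+\dots+b_n\qquad\text{with } b_i\in\Phi_{B_i,o_i,h_i}(K^1).$$

The test sets of the epoch are the sets $\Phi_{A,o,h}(K^1)$, and the set $\Phi_{A,o,h}(K^1)\cup\Phi_\sigma$ for each signature $\sigma$ whose resulting shape $h$ has sum $\tau_A$. The epoch is *calm* if each of its test sets has at most one $\beta$-minimizer, and it is a record for none of the pools $\Phi_{A,o,h}$. In particular, no empty pool becomes nonempty during a calm epoch.

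**Lemma 6.** *A steady stage satisfying (3) has no calm round that contains a calm epoch.*

*Proof.* Suppose that there is such an epoch. We show that it makes fewer than $Q$ extensions, which is impossible in a completed stage.

Consider an extension by $z$ in this epoch, and let $K$ have its value just before $z$ is added. Fix a derivation tree of $z$ in $G_*$. The yields of all its nodes are in $K$ after the extension. Since the stage is steady, all nonterminals in the tree are known.

Say that a node with nonterminal $A$, yield $\boldsymbol u$ and offsets $o$ is *canonical* if $\boldsymbol u\in Y_A(K^1)$ and $\varphi_o(\boldsymbol u)$ is a $\beta$-minimizer of $\Phi_{A,o,\mathrm{sh}(\boldsymbol u)}(K^1)$. By (1) the root is not canonical. Choose a non-canonical node all of whose children are canonical, and call it the *critical node* of the extension. Its rule, its offsets and the shapes of its children form a signature.

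*Claim 1. Two critical nodes in this epoch with the same signature have the same yield.*

Their $i$th children have the same nonterminal $B_i$, offsets $o_i$ and shape $h_i$. Both children are canonical and the epoch is calm, so $\varphi_{o_i}$ takes the same value on their yields. By steadiness and (3), case (a) or case (b) of Lemma 2 applies, and these yields are equal. This holds for every $i$, which proves the claim.

*Claim 2. The yield of the critical node is not in $K$.*

Let the node have rule $\rho:A\to f(B_1,\dots,B_n)$, signature $\sigma$, offsets $o$ and yield $\boldsymbol u$ of shape $h$. Let $\mathsf x$ be its context, so that $z=\mathsf x\odot\boldsymbol u$. Suppose that $\boldsymbol u\in K$. Then $\boldsymbol u\sim\boldsymbol v$ for every $\boldsymbol v\in K\cap\mathcal L(G_*,A)$. Since $z$ is irreducible,

$$W(\mathsf x\odot\boldsymbol u)\le W(\mathsf x\odot\boldsymbol v)\qquad\text{for all }\boldsymbol v\in K\cap\mathcal L(G_*,A). \tag{6}$$

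We use the three coordinates of the weight in turn.

First, take $\boldsymbol v\in Y_A(K^0)$ in (6). This gives $\mathrm{len}(\boldsymbol u)\le\tau_A$. Equality holds because the stage is steady.

Second, the same instance of (6) now gives $\alpha\cdot\psi(\boldsymbol u)\le\alpha\cdot\psi_A$. We have $\psi(\boldsymbol u)\in\Psi_A(K)$, and the round is not a record, so equality holds here too. As the children are canonical,

$$\psi(\boldsymbol u)=\psi_f+\psi_{B_1}+\dots+\psi_{B_n}.$$

This vector is an $\alpha$-minimizer of $\Psi_\rho$. Thus both $\psi(\boldsymbol u)$ and $\psi_A$ are $\alpha$-minimizers of the test set $\Psi_A(K^0)\cup\Psi_\rho$. They are equal because the round is calm. Hence $\boldsymbol u\in Y_A(K)$.

Third, it follows that $\varphi_o(\boldsymbol u)\in\Phi_{A,o,h}(K)$. The epoch is not a record, so $\Phi_{A,o,h}(K^1)$ is nonempty and its least $\beta$-weight is at most $\beta\cdot\varphi_o(\boldsymbol u)$. Let $\boldsymbol v\in Y_A(K^1)$, of shape $h$, attain this least weight. The multiwords $\boldsymbol u$ and $\boldsymbol v$ have the same shape and Parikh vector. So (6) and Lemma 2 give $\beta\cdot\varphi_o(\boldsymbol u)\le\beta\cdot\varphi_o(\boldsymbol v)$, and the two weights are equal.

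By (5), and because the children are canonical, $\varphi_o(\boldsymbol u)$ is a $\beta$-minimizer of $\Phi_\sigma$. Thus both $\varphi_o(\boldsymbol u)$ and $\varphi_o(\boldsymbol v)$ are $\beta$-minimizers of the test set $\Phi_{A,o,h}(K^1)\cup\Phi_\sigma$. They are equal because the epoch is calm. Lemma 2 now gives $\boldsymbol u=\boldsymbol v$. The critical node is therefore canonical, a contradiction. This proves Claim 2.

After an extension, the yield of its critical node is in $K$. By the two claims, different extensions in the epoch have different signatures. By (4) there are fewer than $Q$ of them. $\square$

**Lemma 7.** *Conditionally on any history before stage $s$ for which (3) holds, the stage is steady with probability at most $1/2$.*

*Proof.* If the run stops during the stage, imagine that the remaining random steps are still drawn while $K$ stays fixed. All rounds and epochs are then defined. Choose a round, and an epoch in it, uniformly and independently of the run.

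At each of the two levels there are at most $Q$ pools and at most $2Q$ test sets. Their vectors have at most $s^2$ coordinates, and have non-negative entries summing to less than $s$.

The test sets of a round are determined before its step is added to $\alpha$. Those of an epoch are determined before its step is added to $\beta$. By Lemma 4 and (2), at each level the probability that some test set has two minimizers is at most

$$\frac{2Qs^3}{2M+1}\le\frac18.$$

We apply Lemma 5 to each pool $\Psi_A$ over the $T$ rounds of the stage. We also apply it to each pool $\Phi_{A,o,h}$ over the $T$ epochs of a round, conditionally on the history up to the choice of that round's $\alpha$. In both cases $F_0$ is the initial pool, and $F_j$ is the pool at the end of the $j$th round or epoch. The expected number of records of one pool is at most $3s^2M\sqrt T$. So at each level, the probability that the chosen index is a record for some pool is at most

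$$\frac{3s^2MQ}{\sqrt T}=\frac18.$$

With probability at least $1/2$, then, both the chosen round and the chosen epoch are calm. In that event the stage is not steady, by Lemma 6. $\square$

### 3.6 Algorithm

Algorithm 1 puts the pieces together.

**Algorithm 1** Learn $\mathbb M(p,t)$

```
let D := ∅;  X := {□};
for s = 2, 3, ... do                                   (stage)
  define Q, M, T by (2);  let α := 0;
  repeat T times                                       (round)
    add a random step to α;  let β := 0;
    repeat T times                                     (epoch)
      add a random step to β;
      while fewer than Q extensions were made in this epoch do
        let H := H(D, X, s, α, β) and ask an EQ on H;
        if the teacher confirms H then output H and halt;
        reduce the counter-example to an irreducible string z;
        if some step x⊙u ⇒ x⊙v changes membership in L* then
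          let X := X ∪ {x};                            (refinement)
        else
          let D := D ∪ {z};                            (extension)
```

Termination does not depend on the random choices.

**Lemma 8.** *Every run of the algorithm halts with a hypothesis whose language is $L_*$.*

*Proof.* The algorithm halts only when the teacher confirms the hypothesis. Suppose that it never halts. By Lemma 3 it makes infinitely many extensions.

From some moment on, every $\tau_A$ is constant. Using these final values, let $Z$ be the set of multiwords $f(\boldsymbol u_1,\dots,\boldsymbol u_n)$ such that $A\to f(B_1,\dots,B_n)$ is a rule and each $\boldsymbol u_i$ is a yield of $B_i$ of length $\tau_{B_i}$. The set $Z$ is finite, so from some later moment on $K\cap Z$ is constant too.

Take a subsequent extension by $z$, and a derivation tree of $z$. By (1) there is a node whose yield is outside $K$ while the yields of its children are in $K$. Since $z$ is irreducible, each child with nonterminal $B_i$ has a yield of length $\tau_{B_i}$. The yield of the node is therefore in $Z-K$, and the extension puts it into $K$. This is a contradiction. $\square$

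**Theorem 1.** *Fix $p\ge1$ and $t\ge0$, and let $G_*\in\mathbb M(p,t)$ have any rank. Algorithm 1 halts with a rewriting system that recognizes $\mathcal L(G_*)$ in polynomial time. For every teacher and every $\ell$, the expected time that it spends before halting or first receiving a counter-example longer than $\ell$ is*

$$(\|G_*\|+\ell)^{O(p(t+1))}.$$

*Proof.* The first assertion follows from Lemmas 1 and 8.

Stop the run when a counter-example longer than $\ell$ arrives. All strings in $D$ then have length at most $\ell$, and so every finite $\tau_A$ is at most $\ell$. Hence there are at most $c=|V|(\ell+1)$ stages in which some $\tau_A$ changes. Every stage from $s_0=\|G_*\|+\ell+2$ on satisfies (3). If such a stage is completed and no $\tau_A$ changes in it, it is steady.

Divide the stages from $s_0$ on into blocks of $4c$. Given any history before a block, the expected number of steady stages in it is at most $2c$, by Lemma 7. A completed block has at least $3c$ steady stages. By Markov's inequality, the block is completed with conditional probability at most $2/3$. Therefore

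$$\Pr[\text{stage }s_0+4ck\text{ is begun}]\le(2/3)^k. \tag{7}$$

Let $s\ge s_0$. By (2), the number of extensions up to the end of stage $s$ is $s^{O(p(t+1))}$. The entries of $\alpha$ and $\beta$ obey a bound of the same form. Each extension adds at most $p(\ell+1)^{2p}$ multiwords to $K$. By Lemma 3, the numbers $|K|$ and $|X|$ and the number of EQs are all $s^{O(p(t+1))}$. Each context in $X$ has length at most $\ell+p$. By Lemma 1, the total time up to the end of stage $s$ is $s^{O(p(t+1))}$. Summing this bound against (7) proves the theorem. $\square$

### 3.7 Synchronous Grammars

Taking $p=2$ and $t=0$ gives the following.

**Corollary 1.** *A single randomized algorithm learns the translations of all congruential synchronous context-free grammars, of every rank, from MQs and EQs on pairs of strings. Its hypotheses are rewriting systems. Its expected time is bounded by one polynomial in the size of the grammar and the length of the longest counter-example.*

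Like the theorem of [5], Theorem 1 measures time against $\ell$. For a general target, however, its proof needs the period to exceed $\ell$. It does not rule out a long sequence of hypotheses that are correct on short strings and fail only on longer and longer ones.

For separated grammars, and so for synchronous ones, the period need not keep up with the counter-examples. Call an extension *introductory* if it makes some nonterminal known. A run has at most $|V|$ introductory extensions.

**Theorem 2.** *Let $G_*\in\mathbb M(p,0)$ be separated. For every teacher and every $\ell_0$, the expected number of extensions that Algorithm 1 makes before halting, or before the first introductory extension by a string longer than $\ell_0$, is $(\|G_*\|+\ell_0)^{O(p)}$. This holds however long the other counter-examples are.*

*Proof.* Stop the run just before such an introductory extension. Every finite $\tau_A$ is then at most $\ell_0$. For a separated target, steadiness places no condition on the lengths of counter-examples. So the proof of (7) goes through with $\ell_0$ in place of $\ell$. The number of extensions up to the end of stage $s$ is $s^{O(p)}$, and summing against (7) gives the result. $\square$

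### 3.8 Recognition of a Fixed Language

If we do not ask for a small rewriting system, then length alone is a sufficient weight and mobile nonterminals do no harm. For context-free grammars, recognition by reduction appears in Autebert and Boasson [14] and in Kanazawa and Kappé [15]. For tuples it gives a bound whose exponent depends on neither the dimension nor the rank.

**Proposition 2.** *The language of any fixed congruential MCFG can be recognized in time $O(n\log n)$ on a random access machine.*

*Proof.* For each nonterminal $A$ that has a yield, fix a shortest yield $\boldsymbol m_A$. For each rule $A\to f(B_1,\dots,B_k)$ and each choice of shortest yields $\boldsymbol u_i$ of the $B_i$, allow $f(\boldsymbol u_1,\dots,\boldsymbol u_k)$ to be replaced by $\boldsymbol m_A$ if it is longer than $\boldsymbol m_A$. There are finitely many such replacements. Each shortens the string, and preserves both membership and non-membership.

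Suppose that a sentence is not a shortest yield of an initial nonterminal. Its derivation tree then has a lowest node whose yield is not shortest, and a replacement applies at that node. So it suffices to apply replacements for as long as possible, which is at most $n$ times, and to compare the result with a finite list.

To find replacements quickly we use the standard balanced tree for dynamic word problems [16]. For each left hand side $\langle u_1,\dots,u_m\rangle$ and each $j\le m$, consider the regular language $\Sigma^*u_1\Sigma^*\cdots u_j\Sigma^*$. Take one finite monoid recognizing all these languages. Store the current string at the leaves of a balanced tree, and label each node with the monoid element of its factor.

The root tells us whether a left hand side occurs. If it does, one descent for each $j$ finds the shortest prefix in the $j$th language. This prefix ends in $u_j$, and the $m$ occurrences found are disjoint and in order. A replacement takes a bounded number of insertions and deletions. Each step therefore costs $O(\log n)$. $\square$

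## 4 Conclusion

For congruential grammars of fixed dimension, the rigid children of a rule need not contribute to the exponent of learning at all. In particular, the rank hierarchy of congruential synchronous grammars can be learned within one polynomial bound.

The learner takes its observation tables from [5], and the idea of reducing constituents to least yields from [14, 15]. Rewriting systems were used as hypotheses by Eyraud, de la Higuera and Janodet [17], for strings rather than tuples and in a different learning model. Devroye, Lugosi and Neu [18] perturb weights by a random walk in online prediction, so that the leader changes rarely. Lemma 5 rests on the same square root growth. In our setting the set of candidates grows adaptively, and the learner cannot tell which candidates belong to true nonterminals.

Three limitations remain. First, we have not shown that all congruential MCFGs of a fixed dimension are learnable in polynomial time, since the bound $t$ is still in the exponent. Exchanging two yields of a mobile nonterminal can shift the text between their components, and then Lemma 2 fails. We do not know whether the dependence on $t$ is necessary.

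Second, the output is a recognizer. For a synchronous target it decides whether two strings are translations of each other, but we have given no efficient way to produce a translation from it or to recover a grammar.

Third, the stronger guarantee of Theorem 2 is proved only for separated grammars. Extending it to all of $\mathbb M(p,t)$ by this method would require weights that distinguish components at arbitrary distances from each other.

## References

1. Seki, H., Matsumura, T., Fujii, M., Kasami, T.: On multiple context-free grammars. Theoretical Computer Science **88**(2) (1991) 191–229
2. Rambow, O., Satta, G.: Independent parallelism in finite copying parallel rewriting systems. Theoretical Computer Science **223**(1-2) (1999) 87–120
3. Aho, A.V., Ullman, J.D.: Syntax directed translations and the pushdown assembler. Journal of Computer and System Sciences **3**(1) (1969) 37–56
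4. Clark, A.: Distributional learning of some context-free languages with a minimally adequate teacher. In: ICGI. Volume 6339 of Lecture Notes in Computer Science, Springer (2010) 24–37
5. Yoshinaka, R., Clark, A.: Polynomial time learning of some multiple context-free languages with a minimally adequate teacher. In: Formal Grammar 2010/2011. Volume 7395 of Lecture Notes in Computer Science, Springer (2012) 192–207
6. Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation **75**(2) (1987) 87–106
7. Yoshinaka, R.: Efficient learning of multiple context-free languages with multidimensional substitutability from positive data. Theoretical Computer Science **412**(19) (2011) 1821–1831
8. Clark, A., Yoshinaka, R.: Distributional learning of parallel multiple context-free grammars. Machine Learning **96** (2014) 5–31
9. Kuriyama, T.: The value of finite observation in positive-data learning of multiple context-free languages. arXiv:2605.11644 (2026)
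10. Satta, G., Peserico, E.: Some computational complexity results for synchronous context-free grammars. In: Proceedings of HLT/EMNLP (2005) 803–810
11. Gildea, D., Štefankovič, D.: Worst-case synchronous grammar rules. In: Proceedings of NAACL/HLT (2007) 147–154
12. Mulmuley, K., Vazirani, U.V., Vazirani, V.V.: Matching is as easy as matrix inversion. Combinatorica **7**(1) (1987) 105–113
13. Klivans, A.R., Spielman, D.: Randomness efficient identity testing of multivariate polynomials. In: Proceedings of STOC (2001) 216–223
14. Autebert, J.M., Boasson, L.: The equivalence of pre-NTS grammars is decidable. Mathematical Systems Theory **25** (1992) 61–74
15. Kanazawa, M., Kappé, T.: Decision problems for Clark-congruential languages. In: Proceedings of ICGI (2018). arXiv:1805.04402
16. Frandsen, G.S., Miltersen, P.B., Skyum, S.: Dynamic word problems. Journal of the ACM **44**(2) (1997) 257–271
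17. Eyraud, R., de la Higuera, C., Janodet, J.C.: LARS: A learning algorithm for rewriting systems. Machine Learning **66**(1) (2007) 7–31
18. Devroye, L., Lugosi, G., Neu, G.: Prediction by random-walk perturbation. In: Proceedings of COLT (2013). arXiv:1302.5797
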